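# Differential Privacy of Federated Learning over a Noisy Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated learning (FL) in which a parameter server (PS) broadcasts the model uncoded over a noisy downlink, each of $M$ devices takes $\tau$ gradient steps from its noisy copy, and the PS receives the sum of the local updates. Amiri, Gündüz, Kulkarni and Poor remarked that the downlink noise in this scheme should also protect the training data. We determine when it gives differential privacy for smooth, strongly convex losses in dimension $d$. Let $q$ be the contraction factor of one gradient step, and let $N^*=\ln d/(2\ln(1/q))$. If $M\tau$ exceeds $N^*$ by a growing margin, the scheme is private with dimension-free parameters, even when the uplink is noiseless. If $M(\tau+\tau_0)$ falls short of $N^*$ by a growing margin, for a constant $\tau_0$, no amount of downlink noise gives any worst-case privacy. Both statements hold under Rayleigh fading, and uplink noise replaces $d$ by an explicit effective dimension. For a single device on a static channel, we find the exact limiting Rényi privacy loss at the transition.

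## I. Introduction

In FL [2], wireless devices train a common model without uploading their data. Their updates can still reveal individual samples, and differential privacy (DP) [3] is the standard way to bound this leakage. DP requires randomness, which a wireless channel supplies.

This has been studied extensively for the uplink. Artificial noise from different devices adds up over the air, which reduces the privacy loss of each device [4]. Receiver noise can replace artificial noise when the transmit power is controlled [5], [6], and a multi-antenna PS is treated in [7]. The randomness of mini-batch sampling is examined as a substitute in [8]. Work on noisy downlinks [1], [9] has concentrated on convergence.

In the analog downlink approach of [1], each device starts training from an independently corrupted copy of the model, and returns the *difference* between its final and initial points. Remark 1 of [1] states, without analysis, that this brings additional privacy. The uplink analyses do not apply, because the noise passes through a nonlinear, data-dependent training map before it is released. We ask whether the remark holds in the sense of DP. To our knowledge, this question has not been studied.

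The answer depends on the total number $M\tau$ of local steps in a round. Local training can leave a fine pattern in the density of an update. In high dimension, the PS can locate this pattern and read off one sample, however strong the noise is. Local steps flatten the pattern geometrically. Our main observation is that aggregation does the same: after a change of variables, *adding* the updates of $M$ devices *composes* their training maps. The sum therefore behaves like the update of one device that takes $M\tau$ steps. We prove a privacy guarantee on this basis, a converse, and an exact result for one device.

The closest earlier techniques are the following. Objective perturbation [10] also passes noise through a data-dependent map and is analyzed through a Jacobian. A version with finitely many gradient steps is studied in [11]. Those analyses exploit the structure of generalized linear models, whereas we assume no rank condition and no third derivative. Our gradual absorption of a shift adapts privacy amplification by iteration [12], with devices in place of iterations. That argument leaves a residual which it cannot remove without further noise, and the change of variables removes it. We also borrow the use of two opposite shifts from [13]. The converse is similar in spirit to the attack on low-order bits in [14], but it works in exact arithmetic.

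Section II gives the system model, and Section III states the results. Section IV evaluates the bounds on an example, and Section V concludes. The proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $[M]=\{1,\dots,M\}$, and $j$ for the imaginary unit. Total variation distance and relative entropy are denoted by $\mathrm{TV}$ and $\mathrm{KL}$. For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q[(dP/dQ)^\alpha]$.

## II. System Model

Device $m\in[M]$ holds $B$ samples from a domain $\mathcal U_m$. Its loss $F_m(\theta)$ is the average of $f(\theta,u)$ over these samples, where $\theta\in\mathbb R^d$ and $d$ is even. We describe one round.

**Downlink transmission.** As in [1], the PS packs $\theta$ into $d/2$ complex symbols, scales them by $\gamma$, and broadcasts them. Subchannel $i$ of device $m$ has gain $h_{m,i}$ and independent $\mathcal{CN}(0,1)$ noise. The device inverts its channel and obtains $\hat\theta_m=\theta+z_m$. Given the gains $h$, the vectors $z_m\sim\mathcal N(0,\Sigma_m)$ are independent, with

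$$
\Sigma_m^{-1}=\sigma^{-2}\operatorname{diag}(g_m,g_m),\qquad g_{m,i}=\frac{|h_{m,i}|^2}{\sigma^{\rm dl}},\qquad \sigma^2=\frac1{2\gamma^2\sigma^{\rm dl}},
$$

where $\sigma^{\rm dl}=\mathbb E|h_{m,i}|^2$. On the *Rayleigh* channel of [1], the gains are independent and each $g_{m,i}$ is a unit-mean exponential. On the *static* channel, $g_{m,i}=1$.

**Uplink transmission.** Let $\Phi_m$ be the map given by $\tau$ gradient steps on $F_m$ with learning rate $\eta$. The PS receives

$$
S=\sum_{m=1}^M\big(\hat\theta_m-\Phi_m(\hat\theta_m)\big)+\sigma_{\rm ul}z^{\rm ul},\qquad z^{\rm ul}\sim\mathcal N(0,I),\tag{1}
$$

and replaces $\theta$ by $\theta-S/M$. The case $\sigma_{\rm ul}=0$ is the error-free aggregation used in the convergence analysis of [1]. The case $\sigma_{\rm ul}>0$ models over-the-air aggregation with a common, data-independent scaling and no truncation.

**Privacy.** The PS follows the protocol and observes $(h,S)$. Let $P$ and $Q$ be the laws of this observation for two collections of datasets that differ in one sample. Define

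$$
\delta^*(\varepsilon)=\sup\big\{P(\mathcal A)-e^\varepsilon Q(\mathcal A)\big\}.
$$

The supremum is over events $\mathcal A$, neighboring datasets, models $\theta$, and all losses and domains satisfying Assumptions 1 and 2 below. A round is $(\varepsilon,\delta)$-DP for the whole class exactly when $\delta\ge\delta^*(\varepsilon)$.

We state guarantees in an approximate form of Rényi DP [15], [16]. A round is *$(\alpha,\rho,\beta)$-private* if, for every such ordered pair $(P,Q)$, there is a law $\tilde P$ with $\mathrm{TV}(P,\tilde P)\le\beta$ and $D_\alpha(\tilde P\|Q)\le\rho$. Markov's inequality then gives

$$
\delta^*(\varepsilon)\le\beta+e^{-(\alpha-1)(\varepsilon-\rho)}.\tag{2}
$$

A sequence of $T$ such rounds is $(\alpha,T\rho,T\beta)$-private. To see this, replace $P$ by $\tilde P$ in each round, and use the fact that Rényi bounds add under adaptive composition [15].

## III. Privacy Analysis of the Analog Downlink Approach

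### A. Preliminaries

**Assumption 1.** Each $f(\cdot,u)$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.

**Assumption 2.** For all $\theta$, all $m$, and all $u,u'\in\mathcal U_m$, we have $\|\nabla f(\theta,u)-\nabla f(\theta,u')\|\le G$.

Throughout, $0<\eta\le2/(L+\mu)$, and

$$
\kappa=\frac L\mu,\qquad q=1-\eta\mu,\qquad r=q^\tau,\qquad \Delta=\frac G{\mu B},\qquad \nu=\frac\Delta\sigma .
$$

A gradient step is $q$-Lipschitz, and replacing one sample changes it by at most $\eta G/B$. If $\Phi_m'$ is the training map after the replacement, it follows that

$$
\Phi_m\text{ and }\Phi_m'\text{ are $r$-Lipschitz},\qquad \sup_x\|\Phi_m(x)-\Phi_m'(x)\|\le(1-r)\Delta.\tag{3}
$$

### B. Privacy Threshold

**Theorem 1.** Let $2\le k\le M$, $K=\max\{M-k,1\}$, and $\alpha>1$. On the static channel, set $\omega=1$. On the Rayleigh channel, assume $\alpha(\alpha-1)\nu^2<2K^2$ and set $\omega=\big(1-\alpha(\alpha-1)\nu^2/(2K^2)\big)^{-1}$.

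(a) For every $\sigma_{\rm ul}\ge0$, a round is $(\alpha,\rho,\beta)$-private with

$$
\rho=\frac{\omega\alpha\nu^2}{2K},\qquad \beta=2(1+\nu)\big(d\,q^{2k\tau}\big)^{1/4}.
$$

(b) For $\sigma_{\rm ul}>0$, a round is also $(\alpha,\rho,0)$-private with

$$
\rho=\frac{\omega\alpha\nu^2}{2K}+\frac{\alpha\Delta^2}{2K^2\sigma_{\rm ul}^2}\,q^{2(k-1)\tau}.
$$

*Proof.* See Appendix A. ∎

The parameter $k$ belongs to the analysis and does not change the protocol.

**Remark 1.** Suppose that $M\to\infty$, $M\tau/\ln d\to\infty$, and $\nu=O(\sqrt M)$, with $q$ and $\alpha$ fixed. We can then take $k=o(M)$ with $\beta\to0$, which gives $\rho=(1+o(1))\alpha\nu^2/(2M)$. This constant is optimal on the static channel with $\sigma_{\rm ul}=0$. Indeed, for $f(\theta,u)=\frac\mu2\|\theta\|^2-\langle u,\theta\rangle$, the sum (1) is Gaussian and the worst-case divergence equals $\alpha\nu^2/(2M)$.

**Remark 2.** Counting only the uplink noise, as in [5], [6], gives $\rho=\alpha(1-r)^2\Delta^2/(2\sigma_{\rm ul}^2)$. Part (b) makes the coefficient of $\sigma_{\rm ul}^{-2}$ exponentially small in $(k-1)\tau$, and part (a) needs no uplink noise.

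**Remark 3.** The proof uses the losses only through (3). Theorem 1 therefore covers stochastic gradient descent with data-independent mini-batches of distinct indices. Reveal the indices to the PS and replace $B$ by the batch size.

The next result shows that a condition on $M\tau$ is necessary. Its bound does not involve $\sigma$.

**Theorem 2.** Let $M\ge1$, and set

$$
n=\min\left\{d,\left\lfloor\frac{(1-r)^2\Delta^2}{\pi^2q^{2\tau-2}\sigma_{\rm ul}^2}\right\rfloor\right\},\qquad J=\frac{\eta(L-\mu)}{2\pi}\,q^{\tau-1},
$$

with $n=d$ if $\sigma_{\rm ul}=0$. On either channel, for every $\sigma>0$ and $\varepsilon\ge0$,

$$
\delta^*(\varepsilon)\ge1-(1+e^\varepsilon)\exp\big(-nJ^{2M}/6\big).\tag{4}
$$

If $\tau=1$ and $\kappa\ge8$, then (4) also holds with $J=1-4\kappa^{-2/3}$. The test that proves (4) does not use the channel gains.

*Proof.* See Appendix C. ∎

**Corollary 1.** Fix $\mu,L,\eta,\nu$. Let $\bar c=\eta(L-\mu)/(2\pi)$ and

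$$
d_{\rm eff}=\min\big\{d,\ \Delta^2/(r\sigma_{\rm ul})^2\big\},
$$

with $d_{\rm eff}=d$ if $\sigma_{\rm ul}=0$. Along any sequence of systems with $M\ge2$:

1. If $d_{\rm eff}\,r^{2M}\to0$, then $\lim_{\varepsilon\to\infty}\limsup\delta^*(\varepsilon)=0$.
2. If $d_{\rm eff}\,(\bar c\,r)^{2M}\to\infty$, then $\delta^*(\varepsilon)\to1$ for every $\varepsilon$.

*Proof.* For the first claim, take $k=M$ and a fixed admissible $\alpha$. Apply (2) with Theorem 1(a) when $d_{\rm eff}=d$, and with Theorem 1(b) otherwise. For the second claim, $\bar c<1$ forces $d_{\rm eff}\to\infty$. Apply (4), using $J\ge\bar c\,r$ and $n\ge\lfloor q^2(1-q)^2d_{\rm eff}/\pi^2\rfloor$. ∎

**Remark 4.** For $\sigma_{\rm ul}=0$, the two conditions read

$$
M\tau-N^*\to\infty\qquad\text{and}\qquad N^*-M(\tau+\tau_0)\to\infty,
$$

where $N^*=\ln d/(2\ln(1/q))$ and $\tau_0=\ln\bar c/\ln q$. The transition thus always occurs at $M\tau=\Theta(\ln d)$. It occurs at $M\tau=(1+o(1))N^*$ when $M=o(\ln d)$, and it has bounded width when $M$ is fixed. For $\eta=2/(L+\mu)$ and large $\kappa$, we have $N^*\approx\frac\kappa4\ln d$.

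Privacy does not require many local steps, so it can be obtained without the bias they cause on non-iid data.

**Corollary 2.** Consider the static channel with $\tau=1$, $\sigma_{\rm ul}=0$, and $M\ge4$. Given $\rho_0>0$, run $T$ rounds with $\sigma^2=T\Delta^2/(M\rho_0)$. For every $\alpha>1$, the run is $\big(\alpha,\ \alpha\rho_0,\ 2T(1+\nu)(d\,q^{M-1})^{1/4}\big)$-private. If $\theta^*$ minimizes $F=\frac1M\sum_mF_m$, then

$$
\mathbb E\|\theta(T)-\theta^*\|\le q^T\|\theta(0)-\theta^*\|+\kappa\Delta\sqrt{\frac{dT}{M\rho_0}}.
$$

*Proof.* For privacy, compose Theorem 1(a) with $k=\lfloor M/2\rfloor$. For accuracy, each round differs from an exact gradient step on $F$ by a vector of expected norm at most $\eta L\sigma\sqrt d$. Sum these errors with weights $q^i$. ∎

### C. Exact Privacy Loss of a Single Device

The case $M=1$ also describes a PS that receives the updates separately.

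**Theorem 3.** Let $M=1$ and $\sigma_{\rm ul}=0$ on the static channel. Let $\rho^*_\alpha$ be the supremum of $D_\alpha(P\|Q)$ over the class. If $2\alpha r<1$, then

$$
\rho_\alpha^*\le\frac\alpha2\left(\nu^2+\frac{4d\,q^{2\tau}}{(1-2\alpha r)^2}\right).\tag{5}
$$

Moreover, fix $\mu,L,\nu,\alpha$ and let $\eta=2/(L+\mu)$. If $d\to\infty$ and $\sqrt d\,q^\tau\to\lambda\in[0,\infty)$, then

$$
\rho_\alpha^*\to\frac\alpha2\big(\nu^2+4\lambda^2\big).
$$

*Proof.* See Appendix D. ∎

The term $\nu^2$ is the loss of an ordinary Gaussian mechanism. The term $4\lambda^2$ comes from the Jacobian of the training map, and lowering the transmit power does not reduce it.

## IV. Numerical Illustration

We evaluate the bounds for $\mu=0.2$ and $L=10$, the values used for the analytical curves in [1]. We take $d=3\times10^6$, $\eta=2/(L+\mu)$, and $\sigma_{\rm ul}=0$. Then $q=49/51$ and $N^*\approx186$.

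For $\tau=1$ and $M\le12$, Theorem 2 applies with $J\approx0.705$. It gives $\delta^*(100)>0.99$ at every downlink power.

In the other direction, Theorem 1(a) gives $\beta\le10^{-6}(1+\nu)$ once $k\tau\ge912$. With $\tau=5$ and $M=1000$, we may take $k=183$. On the static channel, $\rho$ is then within a factor $1.23$ of the Gaussian value $\alpha\nu^2/(2M)$.

## V. Conclusions

The noise of an analog downlink can make FL differentially private without any other source of randomness. For smooth, strongly convex losses, this happens once the total number of local steps in a round passes a threshold logarithmic in the dimension. Below the threshold, there are losses for which no downlink noise level helps.

Two questions remain open. For bounded $\tau$, our bounds determine the threshold only up to a factor that does not depend on $d$. For example, with $\tau=1$, $\eta=2/(L+\mu)$ and large $\kappa$, the critical number of devices lies between about $\frac18\kappa^{2/3}\ln d$ and $\frac14\kappa\ln d$. Also, the converse uses losses with rapidly varying curvature, so narrower loss classes may have lower thresholds.

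## Appendix A: Proof of Theorem 1

By translating the losses and relabeling the devices, assume that $\theta=0$ and that the datasets differ at device 1. Let $S_0(z)=\sum_m(z_m-\Phi_m(z_m))$, and let $S_0'$ be the same function with $\Phi_1'$ in place of $\Phi_1$.

**Shifting the noise.** Put $p=M-k+1$. Then $p=K+1$ if $k<M$, and $p=K=1$ if $k=M$. Define

$$
s=\frac{(1-r)\Delta}{1+(K-1)(1-r)}\le\min\Big\{\frac\Delta K,\ (1-r)\Delta\Big\}.
$$

For $m\ge2$, let

$$
t_m=\begin{cases}\big(1+(K-m+1)(1-r)\big)^{-1},&m\le K,\\ 0,&m=p,\\ 1,&m>p.\end{cases}
$$

Set $\tilde z_1=z_1$ and $e_1=\Phi_1'(z_1)-\Phi_1(z_1)$. For $m\ge2$, set

$$
\tilde z_m=z_m+t_me_{m-1},\qquad e_m=(1-t_m)e_{m-1}+\Phi_m(\tilde z_m)-\Phi_m(z_m).\tag{6}
$$

Telescoping gives

$$
S_0'(\tilde z)=S_0(z)-e_M.\tag{7}
$$

By (3), $\|e_1\|\le(1-r)\Delta$ and $\|e_m\|\le(1-t_m(1-r))\|e_{m-1}\|$. Induction yields

$$
\|e_m\|\le s\big(1+(K-m)(1-r)\big)\quad(m\le K),\qquad \|e_m\|\le r^{m-p}s\quad(m\ge p).\tag{8}
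$$

Hence the shifts $a_m=\tilde z_m-z_m$ satisfy $\|a_m\|\le s_m$, where $s_1=s_p=0$, $s_m=s$ for $2\le m\le K$, and $s_m=r^{m-p-1}s$ for $m>p$. In particular,

$$
\sum_ms_m^2\le s^2\Big(K-1+\frac1{1-r}\Big)=s\Delta\le\frac{\Delta^2}K.\tag{9}
$$

**Cost of the shifts.** The map $z\mapsto\tilde z$ can be inverted one device at a time, so $a_m$ is a function of $\tilde z_1,\dots,\tilde z_{m-1}$. Given $(h_i,\tilde z_i)_{i<m}$, the pair $(h_m,\tilde z_m)$ is therefore distributed as $(h_m,z_m+a_m)$ with $a_m$ fixed. The $\alpha$-th moment of its likelihood ratio with respect to $(h_m,z_m)$ is

$$
\mathbb E\exp\big(\tfrac12\alpha(\alpha-1)\,a_m^T\Sigma_m^{-1}a_m\big).\tag{10}
$$

Let $x_m=\alpha(\alpha-1)s_m^2/(2\sigma^2)$, which is at most $\alpha(\alpha-1)\nu^2/(2K^2)$. On the static channel, (10) is at most $e^{x_m}$. On the Rayleigh channel, it equals $\prod_i(1-x_{m,i})^{-1}$ for nonnegative numbers with $\sum_ix_{m,i}\le x_m$. It is then at most $(1-x_m)^{-1}\le e^{\omega x_m}$. Integrating over devices $M,M-1,\dots,1$ and using (9), we obtain

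$$
D_\alpha\big(\operatorname{Law}(h,\tilde z)\,\big\|\,\operatorname{Law}(h,z)\big)\le\frac{\omega\alpha\nu^2}{2K}.\tag{11}
$$

**Part (b).** Also shift $z^{\rm ul}$ by $e_M/\sigma_{\rm ul}$. Since $\|e_M\|\le r^{k-1}\Delta/K$, this adds at most $\alpha r^{2k-2}\Delta^2/(2K^2\sigma_{\rm ul}^2)$ to (11). By (7), the neighboring system driven by the shifted noise has output law exactly $P$. Data processing proves (b).

**Part (a).** Let $\tilde P$ be the law of $(h,S_0'(\tilde z)+\sigma_{\rm ul}z^{\rm ul})$. The bound on $D_\alpha(\tilde P\|Q)$ follows from (11) by data processing. The bound on $\mathrm{TV}(P,\tilde P)$ follows from (7) and the next lemma, which completes the proof of Theorem 1.

**Lemma 1.** Let $\lambda=\sqrt d\,r^k$. The laws of $(h,S_0(z))$ and $(h,S_0(z)-e_M)$ are within total variation distance $2(1+\nu)\sqrt\lambda$.

*Proof.* See Appendix B. ∎

## Appendix B: Proof of Lemma 1

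We may assume $\lambda\le1/4$, since otherwise the bound exceeds one. As $d\ge2$, this gives $r^k\le1/5$. Condition on $h$ and on $z_1,\dots,z_{p-1}$.

**From a sum to a composition.** Introduce the coordinates

$$
x=z_p,\qquad w_m=z_m-\Phi_{m-1}(z_{m-1})\quad(p<m\le M).
$$

This change of variables is a composition of shears, so it preserves Lebesgue measure. The law $\Pi$ of $(x,w)$ thus has density proportional to $e^{-H}$, where

$$
H(x,w)=\frac12\sum_{m=p}^Mz_m^T\Sigma_m^{-1}z_m,\qquad z_p=x,\quad z_m=w_m+\Phi_{m-1}(z_{m-1}).
$$

For fixed $w$, the vector $z_{p+i}$ is $r^i$-Lipschitz in $x$. Hence $V(x,w)=\Phi_M(z_M)$ is $r^k$-Lipschitz in $x$. Up to a constant fixed by the conditioning, $S_0$ equals

$$
\Psi(x,w)=x+\sum_{m>p}w_m-V(x,w).
$$

The function $\tilde V=V+e_M$ is also $r^k$-Lipschitz in $x$. Indeed, (6) gives

$$
\tilde z_{p+1}=w_{p+1}+\Phi_p(x)+e_p,\qquad \tilde z_{m+1}=w_{m+1}+\Phi_m(\tilde z_m)\quad(p<m<M),\qquad \tilde V=\Phi_M(\tilde z_M).
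$$

The map $x\mapsto\Phi_p(x)+e_p$ is $r$-Lipschitz: it equals $\Phi_1'$ if $p=1$, and $e_p=e_{p-1}$ is constant if $p\ge2$.

**Absorbing the residual.** By the contraction principle, there is a unique $u=u(x,w)$ with

$$
u=V(x+u,w)-\tilde V(x,w).
$$

It satisfies $\Psi(x+u,w)=\Psi(x,w)-e_M$. The fixed-point equation and (8) give

$$
\|u\|\le\frac{r^{k-1}s}{1-r^k}\le\bar u:=\tfrac54r^{k-1}(1-r)\Delta,\qquad \operatorname{Lip}_x(u)\le\frac{2r^k}{1-r^k}\le\tfrac52r^k\le\tfrac12.\tag{12}
$$

Let $\Pi_\pm$ be the law of $(x\pm u,w)$. By data processing, it suffices to bound $\mathbb E\,\mathrm{TV}(\Pi_+,\Pi)$.

For each $w$, the maps $x\mapsto x\pm u$ are bi-Lipschitz bijections. With $A=\nabla_xu$, which exists almost everywhere, the change-of-variables formula gives

$$
\mathrm{KL}(\Pi_\pm\|\Pi)=\mathbb E_\Pi\big[H(x\pm u,w)-H(x,w)-\ln\det(I\pm A)\big].
$$

Both quantities are finite and nonnegative. Adding them yields

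$$
\mathrm{KL}(\Pi_+\|\Pi)\le\mathbb E_\Pi\big[H(x+u,w)+H(x-u,w)-2H(x,w)-\ln\det(I-A^2)\big].\tag{13}
$$

By (12), the determinant term is at most $-d\ln(1-\|A\|^2)\le\frac43d\|A\|^2\le9\lambda^2$.

In the second difference of $H$, device $p$ contributes $u^T\Sigma_p^{-1}u\le\bar u^2\|\Sigma_p^{-1}\|$. For $i\ge1$, each of the two shifts moves $z_{p+i}$ by at most $r^i\bar u$. Device $p+i$ therefore contributes at most

$$
2r^i\bar u\,\|\Sigma_{p+i}^{-1}z_{p+i}\|+r^{2i}\bar u^2\|\Sigma_{p+i}^{-1}\|.
$$

We now average over the conditioning. On both channels,

$$
\mathbb E\|\Sigma_m^{-1}z_m\|\le\big(\mathbb E\operatorname{tr}\Sigma_m^{-1}\big)^{1/2}=\frac{\sqrt d}\sigma,\qquad \mathbb E\|\Sigma_m^{-1}\|\le\frac1{\sigma^2}\Big(\sum_{i=1}^{d/2}\mathbb Eg_{m,i}^2\Big)^{1/2}\le\frac{\sqrt d}{\sigma^2}.
$$

Substituting into (13), and using $r^{2k-2}\le r^k$ and $\lambda\le1/4$, we get

$$
\begin{aligned}
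\mathbb E\,\mathrm{KL}(\Pi_+\|\Pi)&\le9\lambda^2+\frac{2r\bar u\sqrt d}{(1-r)\sigma}+\frac{\bar u^2\sqrt d}{(1-r^2)\sigma^2}\\
&\le\lambda\Big(\frac94+\frac52\nu+\frac{25}{16}\nu^2\Big)\le\frac94\lambda(1+\nu)^2.
\end{aligned}
$$

Pinsker's and Jensen's inequalities complete the proof. ∎

## Appendix C: Proof of Theorem 2

Assume $n\ge1$, since otherwise (4) is trivial. Take $\theta=0$. Fix $\delta_0>0$, and choose $A$ such that all entries of all the $z_m$ lie in $[-A,A]$ with probability at least $1-\delta_0$.

**The losses.** Let $\xi\in(0,1)$. Let $\chi$ be the $2\pi$-periodic function that equals $0$ for $|\zeta|\le(1-\xi)\pi$ and $1$ on the rest of $[-\pi,\pi]$. Set

$$
a=\eta(L-\mu)q^{\tau-1},\qquad v=\frac{\eta G}{B\sqrt n},\qquad w=\frac{(1-r)\Delta}{\pi q^{\tau-1}\sqrt n},\qquad \varrho=\frac{wq^{\tau-1}}{1-r+\xi a}.
$$

The definition of $n$ ensures that $w\ge\sigma_{\rm ul}$. For a phase $\phi$, and constants $b,y$ chosen below, let $\psi_\phi$ have derivative

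$$
\psi_\phi'(x)=\mu x-\frac b\eta+(L-\mu)\int_y^{\max\{x,y\}}\chi(t/\varrho+\phi)\,dt.
$$

This derivative is continuous and has slopes $\mu$ and $L$. Given phases $\phi_{m,l}$, take $\mathcal U_m=\{m\}\times\{0,1\}$ and

$$
f\big(\theta,(m,u)\big)=\sum_{l\le n}\Big(\psi_{\phi_{m,l}}(\theta_l)-\frac{Gu}{\sqrt n}\,\theta_l\Big)+\frac\mu2\sum_{l>n}\theta_l^2.
$$

Assumptions 1 and 2 hold. Under $P$, every sample has $u=0$. Under $Q$, one sample of device 1 has $u=1$, which adds $v$ to each of the first $n$ coordinates at every step of that device.

**One coordinate of one update.** Let $\iota=1$ for device 1 under $Q$, and $\iota=0$ otherwise. Put $c_i=(1-q^i)/(1-q)$. Starting from $x_0=z\in[-A,A]$, the iterates are

$$
x_i=q^iz+(b+\iota v)c_i,
$$

as long as all earlier iterates are at most $y$. We choose $b$ and $y$ so that only the last step meets the oscillating part of the loss, that is,

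$$
x_0,\dots,x_{\tau-2}\le y\le x_{\tau-1}\qquad\text{for all }|z|\le A,\ \iota\in\{0,1\}.
$$

For $\tau=1$, take $b=0$ and $y=-A$. For $\tau\ge2$, take $y=b(c_{\tau-2}+c_{\tau-1})/2$ with $b$ large. This works because $c_i$ is strictly increasing and $x_i-bc_i$ is bounded independently of $b$.

Let $\zeta=x_{\tau-1}/\varrho+\phi$. The last step gives

$$
z-x_\tau=(1-r)z-(b+\iota v)c_\tau+\eta(L-\mu)\varrho\int_{y/\varrho+\phi}^{\zeta}\chi.
$$

Substitute $z=q^{1-\tau}\big(\varrho(\zeta-\phi)-(b+\iota v)c_{\tau-1}\big)$. Using the identities $(1-r)c_{\tau-1}+q^{\tau-1}c_\tau=c_\tau$ and $vc_\tau q^{1-\tau}=\pi w$, we obtain

$$
z-x_\tau=w\big(W(\zeta)-\pi\iota\big)+C(\phi),\qquad W(\zeta)=\frac{(1-r)\zeta+a\int_0^\zeta\chi}{1-r+\xi a},\tag{14}
$$

where $C(\phi)$ depends on neither $z$ nor $\iota$.

The function $W$ is odd and satisfies $W(\zeta+2\pi)=W(\zeta)+2\pi$. Integrating over its two linear pieces on $[0,\pi]$ gives

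$$
J_\xi:=\frac1{2\pi}\int_{-\pi}^\pi e^{jW(\zeta)}d\zeta=(1-\xi)\,\frac a{1-r+a}\,\frac{\sin\vartheta}\vartheta,\qquad \vartheta=\frac{\pi(1-\xi)(1-r)}{1-r+\xi a}.
$$

For $\xi=1/2$, we have $\vartheta\le\pi/2$ and $1-r+a=1+(\eta L-1)q^{\tau-1}\le2$. Hence $J_\xi\ge a/(2\pi)$.

For $\tau=1$ and $\xi=\kappa^{-2/3}$, we have $a/(1-r+a)=1-1/\kappa$ and $\vartheta\le\pi\kappa^{-1/3}$. Hence $J_\xi\ge1-\xi-1/\kappa-\vartheta^2/6\ge1-4\kappa^{-2/3}$. In each case of the theorem, we therefore have $J_\xi\ge J\ge0$.

**The test.** Consider the statistic

$$
R=\sum_{l\le n}\cos\left(\frac{S_l-\sum_mC(\phi_{m,l})}w\right).
$$

Draw the phases independently and uniformly from $[0,2\pi)$, and condition on downlink noise with all entries in $[-A,A]$. The variables $\zeta_{m,l}$ are then independent and uniform modulo $2\pi$. By (14), the $n$ terms of $R$ are independent and have mean

$$
\pm J_\xi^M\,e^{-\sigma_{\rm ul}^2/(2w^2)},
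$$

with the plus sign under $P$ and the minus sign under $Q$. This mean has magnitude at least $J^Me^{-1/2}$. By Hoeffding's inequality, each error probability of the test $R>0$ is at most $\exp(-nJ^{2M}/(2e))$. Averaging over the noise and the phases gives

$$
\mathbb E_\phi\big[P(R>0)-e^\varepsilon Q(R>0)\big]\ge1-(1+e^\varepsilon)\big(e^{-nJ^{2M}/6}+\delta_0\big).
$$

Some fixed choice of phases does at least as well as the average. Letting $\delta_0\to0$ proves (4). ∎

## Appendix D: Proof of Theorem 3

Take $\theta=0$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$.

**Upper bound.** Let $Z_1$ and $Z_0$ be the inverses of $\mathrm{id}-\Phi_1$ and $\mathrm{id}-\Phi_1'$, respectively. By (3), each differs from the identity by a map with Lipschitz constant at most $\bar r=r/(1-r)$. Also, $\|Z_1-Z_0\|\le r\|Z_1-Z_0\|+(1-r)\Delta$ pointwise, so $\|Z_1-Z_0\|\le\Delta$. The densities of $P$ and $Q$ are $\varphi(Z_1)\det\nabla Z_1$ and $\varphi(Z_0)\det\nabla Z_0$.

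For $0\le t\le\alpha$, let $Z_t=Z_0+t(Z_1-Z_0)$. This map differs from the identity by a map with Lipschitz constant at most $(2\alpha-1)\bar r<1$, so it is a bi-Lipschitz bijection. Completing the square gives

$$
\varphi(Z_1)^\alpha\varphi(Z_0)^{1-\alpha}\le\varphi(Z_\alpha)\,e^{\alpha(\alpha-1)\nu^2/2}.
$$

At almost every point, the function $\Upsilon(t)=\ln\det\nabla Z_t$ satisfies

$$
|\Upsilon''(t)|=\Big|\operatorname{tr}\Big[\big((\nabla Z_t)^{-1}(\nabla Z_1-\nabla Z_0)\big)^2\Big]\Big|\le\frac{4d\bar r^2}{(1-(2\alpha-1)\bar r)^2}=\frac{4dr^2}{(1-2\alpha r)^2}.
$$

The error formula for linear extrapolation then gives

$$
\alpha\Upsilon(1)+(1-\alpha)\Upsilon(0)\le\Upsilon(\alpha)+\frac{\alpha(\alpha-1)}2\cdot\frac{4dr^2}{(1-2\alpha r)^2}.
$$

Combining these bounds and using $\int\varphi(Z_\alpha)\det\nabla Z_\alpha=1$ proves (5).

**Lower bound.** Rescale so that $\sigma=1$ and $\Delta=\nu$. Put $v=\nu/\sqrt d$ and $\Lambda(x)=\operatorname{dist}(x,2v\mathbb Z)$. Let $\psi'(x)=(x-q\Lambda(x))/\eta$, whose slopes are $\mu$ and $L$ because $\eta=2/(L+\mu)$. Take

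$$
f(\theta,u)=\sum_{l\le d}\Big(\psi(\theta_l)-\frac{Gu}{\sqrt d}\,\theta_l\Big),\qquad u\in\{0,1\}.
$$

Under $P$ all samples are zero, and under $Q$ one sample equals one.

In each coordinate, the two gradient steps are $x\mapsto q\Lambda(x)$ and $x\mapsto q\Lambda(x)+(1-q)v$. Both take values in $[0,v]$, where $\Lambda$ is the identity. The two updates are therefore $X(z)=z-r\Lambda(z)$ and $X(z)-(1-r)v$, with $z\sim\mathcal N(0,1)$.

Define $z'$ by $X(z')=X(z)+(1-r)v$. Since $X$ has slopes $1\pm r$, we have $(1-2r)v\le z'-z\le v$. The log-likelihood ratio of one coordinate, evaluated at $X(z)$, is

$$
\ell=\frac{z'^2-z^2}2+\ln\frac{1-r\Lambda'(z')}{1-r\Lambda'(z)}.
$$

We have $\Lambda'(z')=-\Lambda'(z)$ unless $z$ lies within $2rv$ of $v\mathbb Z$. That event has vanishing probability, since $r\to0$ and $v\to0$. Consequently,

$$
\sqrt d\,\ell-\nu z-2\lambda\Lambda'(z)\to0\ \text{ in probability},\qquad \sqrt d\,|\ell|\le C(1+|z|),
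$$

for a constant $C$ independent of $d$. The square wave $\Lambda'$ has mean zero and vanishing period, so $\mathbb E[z\Lambda'(z)]\to0$. Dominated convergence now gives $d\,\mathbb E\ell^2\to\nu^2+4\lambda^2$.

Both laws have positive densities, so $\mathbb Ee^{-\ell}=1$. Taylor expansion gives $\mathbb E\ell=\frac12\mathbb E\ell^2+O(d^{-3/2})$, and hence

$$
\mathbb Ee^{(\alpha-1)\ell}=1+\tfrac12\alpha(\alpha-1)\,\mathbb E\ell^2+O(d^{-3/2}).
$$

The coordinates are independent, so

$$
D_\alpha(P\|Q)=\frac d{\alpha-1}\ln\mathbb Ee^{(\alpha-1)\ell}\to\frac\alpha2\big(\nu^2+4\lambda^2\big).
$$

This matches the limit of (5). ∎
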